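# A short proof of the convergence of maximum-likelihood APA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum-likelihood affine projection algorithm (ML-APA) of Jalali, Nuzman and Sun is an adaptive filter of length $L$ and projection order $P$ whose regularization is set by the misalignment-to-noise ratio. Their main theorem bounds its expected misalignment after one update with memoryless Gaussian inputs. Their proof rests on the concentration of the singular values of a Gaussian matrix. We give a short proof that needs only the orthogonality principle and Gaussian moments of order at most four. By symmetry, the direction of the current error may be taken to be random. The ML-APA gain is then the Wiener gain, so it does at least as well as a block LMS step, whose error is an explicit quadratic in the step size. The resulting bound holds for all $L$ and $P$ and is stronger than the original. It also shows that the normalized mean misalignment after $t$ samples is at most $(1+o(1))L/t$, which matches offline least squares in the leading constant.

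## I. Introduction

An adaptive filter estimates an unknown impulse response from a stream of noisy measurements. The affine projection algorithm (APA) uses the $P$ most recent measurements in each update, and a regularization parameter controls how far it trusts them. Jalali, Nuzman and Sun [1] obtained a rule for this parameter from a maximum-likelihood argument. They proved that, when the rule is supplied with the true misalignment, the filter converges at nearly the offline rate for memoryless Gaussian inputs.

This paper gives a simpler proof of their main theorem. We do not compute the error of ML-APA. We bound it by the error of a cruder algorithm, block least mean squares (LMS), which involves no matrix inverse.

### A. Problem statement

The unknown filter is $\mathbf w^*\in\mathbb R^L$. At time $t$, the algorithm holds an estimate $\mathbf w_t$ and receives an input matrix $X_t\in\mathbb R^{L\times P}$ together with
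$$
\mathbf y_t=X_t^T\mathbf w^*+\mathbf z_t .
$$
As in the theorems of [1], $X_t$ and $\mathbf z_t$ are independent, with i.i.d. $\mathcal N(0,\sigma_x^2)$ and $\mathcal N(0,\sigma_z^2)$ entries, respectively. The oracle-aided ML-APA update is
$$
\mathbf w_{t+P}=\mathbf w_t+X_t\big(c_t^{-1}I_P+X_t^TX_t\big)^{-1}(\mathbf y_t-X_t^T\mathbf w_t),
\qquad
c_t=\frac{\|\mathbf w_t-\mathbf w^*\|^2}{L\sigma_z^2}. \tag{1}
$$
If $c_t=0$, the estimate is left unchanged. Performance is measured by the normalized misalignment
$$
a_t=\|\mathbf w_t-\mathbf w^*\|^2\sigma_x^2/\sigma_z^2 .
$$

The main result of [1] is its Theorem 1. For fixed $\mathbf w_t$, and provided that $\sqrt L-\sqrt{\log L}>\sqrt P$, it states that
$$
\mathrm E[a_{t+P}]\le\Big(1-(1-\gamma)\frac PL\,\frac{a_t}{1+a_t}\Big)a_t \tag{2}
$$
holds with $\gamma$ equal to
$$
\gamma_L=1-\Big(1-\sqrt{\tfrac PL}-\sqrt{\tfrac{\log L}{L}}\Big)^2\Big(1-\tfrac2{\sqrt L}\Big).
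$$

### B. Related work and our contributions

The only earlier proof of (2) that we know is the one in [1]. It splits the error into bias and noise, applies rotational invariance, and evaluates both parts through the singular value decomposition of $X_t$. It then truncates the singular values at a threshold, controls the exceptional event with a random-matrix concentration theorem quoted from [2], and tunes the threshold. Of these steps, we keep only rotational invariance.

The ingredients of our argument are known. The reading of regularized APA as a minimum mean-square error (MMSE) or Kalman update appears in [3], [4]. In [1], the rule (1) is motivated by an isotropic model of the error, and its resemblance to block LMS for small $c_t$ is noted. Comparing the linear MMSE receiver with the matched filter is classical in multiuser detection; see, for example, [5]. The mean-square calculation for block LMS, or minibatch stochastic gradient descent, is standard [6], [7]. Finally, Marshall and Mickelin [8] bound a similar error recursion for the Kaczmarz method by comparison with a differential equation, and our appendix uses the same idea.

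Our contribution is to combine these facts into a proof. The isotropic model, which only motivates the algorithm in [1], can be assumed at no cost in the analysis of one update. The comparison with block LMS then becomes a rigorous inequality for every $c_t$, and it is already stronger than the theorem. No result of [1] and no theorem of random matrix theory is used.

### C. Notation

Vectors are set in bold and matrices in capitals. We write $\|\cdot\|$ for the Euclidean norm, $\operatorname{tr}$ for the trace, and $I_n$ for the $n\times n$ identity. Logarithms are natural.

### D. Organization of this paper

Section II states the main theorem and compares ML-APA with offline estimation. Section III contains the proofs, and Section IV concludes. The appendix iterates the one-step bound and is not needed for the main theorem.

## II. Statistical behavior of ML-APA

The following theorem contains Theorem 1 of [1].

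**Theorem 1.** *Let $L,P\ge1$, let $\mathbf w_t$ be fixed, and let $\mathbf w_{t+P}$ be given by (1). Then*
$$
\mathrm E[a_{t+P}]\le a_t-\frac{P\,a_t^2}{L+(L+P+1)a_t}. \tag{3}
$$
*In particular, (2) holds with $\gamma=\frac{P+1}{L+P+1}$. If $\sqrt L-\sqrt{\log L}>\sqrt P$, this value is at most $\gamma_L$, so (2) also holds with $\gamma=\gamma_L$.*

For fixed $P$, the loss $\gamma$ thus falls from order $\sqrt{\log L/L}$ to order $1/L$. For the values $L=512$ and $P=8$ used in [1], it falls from about $0.47$ to about $0.017$.

The benchmark in [1] is offline regularized least squares. Take $s$ samples $\mathbf y=X^T\mathbf w^*+\mathbf z$ from the same model, with $X\in\mathbb R^{L\times s}$. For a fixed $\mathbf w_0\neq\mathbf w^*$ and $\delta\ge0$, let
$$
\mathbf w_s^{(\delta)}=\mathbf w_0+X(\delta I_s+X^TX)^{-1}(\mathbf y-X^T\mathbf w_0),
$$
using the pseudo-inverse if necessary. Let $a_s^{(\delta)}$ be its normalized misalignment. The next statement is Theorem 2 of [1]. We reprove it so that the comparison below is self-contained.

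**Theorem 2.** *For every $\delta\ge0$,*
$$
\mathrm E\big[a_s^{(\delta)}\big]\ge\mathrm E\big[a_s^{(1/c_0)}\big]\ge
\begin{cases}
a_0-\dfrac{s\,a_0^2}{L+La_0}, & s\le L,\\[2ex]
\dfrac{La_0}{L+sa_0}, & s\ge L.
\end{cases}
$$

Taking $s=P\le L$ shows that (3) is nearly exact: the inequality reverses when $L+P+1$ is replaced by $L$.

Now run ML-APA on independent blocks, starting from $a_0>0$, and let $t$ range over multiples of $P$. Lemma 1 in the appendix deduces from (3) that
$$
t\le L\Big(\frac1{\mathrm E[a_t]}-\frac1{a_0}\Big)+(L+P+1)\log\frac{a_0}{\mathrm E[a_t]}. \tag{4}
$$
This inequality covers both phases of convergence.

### A. Initial steps

The right side of (4) is decreasing in $\mathrm E[a_t]$. Hence, for $0<\epsilon<a_0$, we have $\mathrm E[a_t]\le\epsilon$ as soon as
$$
t\ge L/\epsilon+(L+P+1)\log(a_0/\epsilon).
$$
In particular, if $a_0>1$, the noise level $\epsilon=1$ is reached once $t\ge L+(L+P+1)\log a_0$.

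### B. Asymptotic optimality of ML-APA

It follows that $\mathrm E[a_t]\to0$. Multiplying (4) by $\mathrm E[a_t]$ and using $u\log(a_0/u)\to0$ as $u\to0$, we obtain
$$
\limsup_{t\to\infty}\;t\,\mathrm E[a_t]\le L .
$$
By Theorem 2, the offline estimators have mean misalignment at least $(1-o(1))L/t$, uniformly in $\delta$. Thus, for every fixed $L$ and $P$, ML-APA is asymptotically at least as accurate as the best of them. The corresponding bound in [1] is $(1-\gamma_L)^{-1}L$, which is about $1.88L$ for $L=512$ and $P=8$.

## III. Proof of the main results

Dividing the inputs by $\sigma_x$, the outputs and noise by $\sigma_z$, and the filter vectors by $\sigma_z/\sigma_x$ preserves both $a_t$ and the form of (1). We therefore assume that $\sigma_x=\sigma_z=1$.

**Proof of Theorem 1.** Drop the index $t$ and put
$$
\mathbf e=\mathbf w^*-\mathbf w_t,\qquad \mathbf d=X^T\mathbf e+\mathbf z,\qquad G=X^TX .
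$$
Then $a=\|\mathbf e\|^2$ and $c=a/L$, and we may assume $a>0$. By (1),
$$
a_{t+P}=\|\mathbf e-K\mathbf d\|^2,\qquad K=cX(cG+I_P)^{-1}.
$$

*Step 1: Randomize the direction of the error.* For orthogonal $U$, replacing $(\mathbf e,X)$ by $(U\mathbf e,UX)$ changes neither $a_{t+P}$ nor the law of $X$. So $\mathrm E[a_{t+P}]$ is the same for all $\mathbf e$ of norm $\sqrt a$. We may therefore draw $\mathbf e$ uniformly from that sphere, independently of $(X,\mathbf z)$. Then $\mathrm E[\mathbf e\mathbf e^T]=cI_L$, and so
$$
\mathrm E[\mathbf e\mathbf d^T\mid X]=cX,\qquad \mathrm E[\mathbf d\mathbf d^T\mid X]=cG+I_P. \tag{5}
$$

*Step 2: $K$ is the best linear gain.* By (5), $\mathrm E[(\mathbf e-K\mathbf d)\mathbf d^T\mid X]=0$. For any $L\times P$ matrix $H$ that depends only on $X$, the cross term in the squared norm of $\mathbf e-H\mathbf d=(\mathbf e-K\mathbf d)+(K-H)\mathbf d$ therefore has conditional mean zero. Hence
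$$
\mathrm E[a_{t+P}]\le\mathrm E\|\mathbf e-H\mathbf d\|^2. \tag{6}
$$

*Step 3: Try block LMS.* Take $H=\mu X$. By (5) and (6),
$$
\mathrm E[a_{t+P}]\le a-2\mu c\,\mathrm E\operatorname{tr}G+\mu^2\,\mathrm E\operatorname{tr}(cG^2+G).
$$
Each diagonal entry of $G$ is $\chi^2_L$, with mean $L$ and second moment $L(L+2)$. Each off-diagonal entry is a sum of $L$ independent centered terms of variance one, so it has second moment $L$. Thus $\mathrm E\operatorname{tr}G=LP$ and $\mathrm E\operatorname{tr}G^2=LP(L+P+1)$, which gives
$$
\mathrm E[a_{t+P}]\le a-2\mu Pa+\mu^2P\big(L+(L+P+1)a\big).
$$
Choosing $\mu=a/\big(L+(L+P+1)a\big)$ proves (3).

It remains to compare constants. Since $L+(L+P+1)a\le(L+P+1)(1+a)$, inequality (3) implies (2) with $1-\gamma=L/(L+P+1)$. If $\sqrt L-\sqrt{\log L}>\sqrt P$, then $\rho=\sqrt{P/L}+\sqrt{\log L/L}$ lies in $(0,1)$, and
$$
\frac{P+1}{L+P+1}\le\frac{2P}{L+P}\le\sqrt{\frac PL}\le\rho\le1-(1-\rho)^2\le\gamma_L. \qquad\blacksquare
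$$

**Proof of Theorem 2.** Use the notation above with $t=0$ and $P=s$. The gain $H=X(\delta I_s+G)^{-1}$ becomes $UH$ when $X$ becomes $UX$, so Step 1 applies to it as well. The first inequality is then (6).

For the second, we finish with Jensen's inequality, as in [1]. Let $n=\min(s,L)$, and let $\lambda_1,\dots,\lambda_n$ be the $n$ largest eigenvalues of $G$. The other eigenvalues vanish, so $\mathrm E\sum_i\lambda_i=Ls$. Orthogonality, (5), and the concavity of $u\mapsto u/(1+u)$ give
$$
\begin{aligned}
\mathrm E\|\mathbf e-K\mathbf d\|^2
&=\mathrm E\big[\mathbf e^T(\mathbf e-K\mathbf d)\big]
=a-c\,\mathrm E\operatorname{tr}(KX^T)\\
&=a-c\,\mathrm E\sum_{i=1}^n\frac{c\lambda_i}{1+c\lambda_i}
\;\ge\; a-\frac aL\cdot\frac{nsa}{n+sa}.
\end{aligned}
$$
The cases $n=s$ and $n=L$ are the two stated bounds. $\blacksquare$

## IV. Conclusions

The convergence theorem for oracle-aided ML-APA follows from a single comparison: in one update, its mean error is no larger than that of block LMS with any step size. The comparison makes concentration estimates unnecessary, removes the restriction on $L$ and $P$, and recovers the offline constant $L$ in the $1/t$ rate. Like the theorem of [1], the result assumes independent input entries and exact knowledge of $c_t$. It does not cover correlated inputs or an estimated misalignment.

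## Appendix: Mean behavior of ML-APA

**Lemma 1.** *Let $\mathbf w_0\ne\mathbf w^*$ be fixed, and let the blocks $(X_t,\mathbf z_t)$, $t=0,P,2P,\dots$, be independent. Then (4) holds for each such $t$.*

**Proof.** Put $m_k=\mathrm E[a_{kP}]$. Each $m_k$ is positive, because an update from $c_t>0$ almost surely adds a nonzero linear image of fresh Gaussian noise. The function
$$
g(u)=\frac{Pu^2}{L+(L+P+1)u}
$$
is increasing and convex on $[0,\infty)$. Applying (3) conditionally on the past, followed by Jensen's inequality, gives $m_k-m_{k+1}\ge g(m_k)>0$. Therefore
$$
\int_{m_{k+1}}^{m_k}\frac{du}{g(u)}\ge\frac{m_k-m_{k+1}}{g(m_k)}\ge1 .
$$
Summing over the first $k$ updates and multiplying by $P$ yields
$$
kP\le\int_{m_k}^{a_0}\Big(\frac L{u^2}+\frac{L+P+1}{u}\Big)du,
$$
which is (4). $\blacksquare$
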